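# Backward Stochastic Linear-Quadratic Optimal Control Problems with Random Coefficients and without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon backward stochastic linear-quadratic problem in the filtration of a one-dimensional Brownian motion. The coefficients are bounded and random, the weights may be indefinite and singular, and the nonhomogeneous terms are square-integrable. Uniform convexity is not assumed. After a normalization that changes the cost only by a constant, we prove three equivalences. First, the cost is convex if and only if a stochastic Riccati equation containing an increasing matrix process is solvable, and there is then a minimal solution. Second, for a convex cost and given data, the value is finite if and only if a constrained linear backward equation has a solution of finite energy satisfying a range condition at time zero. This solution is unique and gives the value explicitly. Third, when the value is finite, the optimal controls, if there are any, are exactly those given by the square-integrable solutions of a forward closed-loop system.

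**Key words:** Backward stochastic differential equation, linear-quadratic control, random coefficients, singular weights, stochastic Riccati equation.

**AMS subject classifications.** 93E20, 49N10, 60H10.

## 1 Introduction

Backward stochastic differential equations (BSDEs) go back to Bismut [3] and Pardoux–Peng [8]. Their linear-quadratic (LQ) control arises when a random terminal target must be met exactly, and also as the leader's problem in zero-sum leader-follower games. In the second situation the weights result from the follower's optimization, so their signs cannot be prescribed.

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. The state equation on $[0,T]$ is
$$
dY=b(Y,Z,u)\,dt+Z\,dW,\quad Y(T)=\xi,\qquad b(Y,Z,u)=AY+Bu+CZ+f. \tag{1.1}
$$
Here $Y$ and $Z$ take values in $\mathbb R^n$, and $u$ belongs to the space $\mathcal U$ of square-integrable, progressively measurable, $\mathbb R^m$-valued processes. The cost is
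$$
J(\xi;u)=\langle GY(0),Y(0)\rangle+2\langle g,Y(0)\rangle+\mathbb E\int_0^T\ell(Y,Z,u)\,dt, \tag{1.2}
$$
where
$$
\ell(Y,Z,u)=\left\langle
\begin{pmatrix}Q&S_1^\top&S_2^\top\\ S_1&R_{11}&R_{12}\\ S_2&R_{21}&R_{22}\end{pmatrix}
\begin{pmatrix}Y\\Z\\u\end{pmatrix}
+2\begin{pmatrix}q\\ \rho_1\\ \rho_2\end{pmatrix},
\begin{pmatrix}Y\\Z\\u\end{pmatrix}\right\rangle .
$$
We call the matrices the *coefficients* and $(\xi,f,g,q,\rho_1,\rho_2)$ the *data*.

**Problem (BSLQ).** Determine $V(\xi)=\inf_{u\in\mathcal U}J(\xi;u)$ and all controls at which the infimum is attained.

A superscript $0$, as in $\ell^0,J^0,V^0$, means that $f,g,q,\rho_1,\rho_2$ are zero. Put $a(u)=J^0(0;u)$. The cost is *convex* if $a\ge0$. It is *uniformly convex* if, for some $\delta>0$,
$$
a(u)\ge\delta\,\mathbb E\int_0^T|u|^2dt,\qquad u\in\mathcal U. \tag{1.3}
$$

Lim–Zhou [7] solved the homogeneous problem with deterministic coefficients and definite weights. Sun–Wang [10] allowed random coefficients, with nonnegative weights, no cross terms, and uniformly positive $R_{11}$ and $R_{22}$. Xiong–Xu–Yang [15] treated a mean-field version of that setting. For indefinite weights and deterministic coefficients, Sun–Wu–Xiong [12] constructed the optimal control under (1.3). Sun–Wen–Xiong [11] added the nonhomogeneous terms and expressed the optimal control and the value through a Riccati equation, a linear BSDE and a forward equation. Extensions to mean-field systems and to partial information are due to Wang–Zhang [14] and Li–Yu–Yue [6]. All these constructions use uniform convexity. For a merely convex cost, [12] shows that an optimal control exists if and only if the optimal controls of regularized problems stay bounded, but gives no decoupled equations for the limit.

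We remove both structural hypotheses from the main theorem of [11]: the coefficients may be random, and (1.3) is dropped. For bounded coefficients and square-integrable data, normalized as in Lemma 2.3, we prove the following.

- The cost is convex if and only if the Riccati equation (3.4) is solvable, and there is then a minimal solution (Theorem 3.6). Without convexity, $V=-\infty$ for all data.
- For a convex cost and given data, $V(\xi)$ is finite if and only if the linear BSDE (3.5) has a solution satisfying a range condition at time zero. The solution is unique, and the value is (3.7) (Theorem 4.3).
- When $V(\xi)$ is finite, the optimal controls are given exactly by the square-integrable solutions of the forward system (4.3) (Theorem 4.4).

Under (1.3) these statements reduce to a construction of the type given in [11] (Corollary 4.6). Beyond (1.3), the criteria must depend on the individual data. Indeed, if $R_{22}$ is uniformly positive and (1.3) fails, then $V^0(\xi)=-\infty$ for some $\xi$ (Theorem 4.7). In Example 4.8 the value is infinite, finite but not attained, or attained, according to the choice of $\xi$.

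Several ingredients come from the forward theory. Pseudoinverses and range conditions appear in Ait Rami–Moore–Zhou [1] and Sun–Li–Yong [9]. Extremal solutions of matrix inequalities were used for deterministic singular problems by Clements–Anderson–Moylan [4]. The derivation of a stochastic Riccati equation from dynamic programming and the Doob–Meyer decomposition is due to Tang [13]. The closest forward result is that of Zhang–Yang–Meng [17]. For homogeneous problems with random coefficients whose value has a uniform quadratic lower bound, they obtain a Riccati equation with a compensating measure. Our increasing process is the counterpart of their measure.

The usual passage from forward to backward problems penalizes the terminal state. It is unavailable here, since every penalized problem may have value $-\infty$ (Example 4.8). Instead, we make the running cost *concave* in $(Y,Z)$. Concavity allows weak limits in the dynamic programming inequality. It also turns the formula for the value into an a priori estimate for the linear BSDE.

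Section 2 contains the preliminaries. Section 3 treats the Riccati equation, Section 4 the value and the optimal controls, and Section 5 gives concluding remarks.

## 2 Preliminaries

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $M^\dagger$ and $\operatorname{ran}M$ for the Moore–Penrose inverse and the range of $M$, and $\mathbf e_i$ for the coordinate vectors. The space $L^2_{\mathbb F}$ of square-integrable progressively measurable processes has norm $\|\cdot\|$ and inner product $[\![\cdot,\cdot]\!]$. We put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Constants $K$ may change from line to line. Our assumptions are as follows.

**(A1)** The processes $A,B,C,Q,S_i,R_{ij}$ are bounded and progressively measurable, the block matrix in $\ell$ is symmetric, and $G\in\mathbb S^n$.

**(A2)** $\xi$ is $\mathcal F_T$-measurable and square-integrable, $g\in\mathbb R^n$, and $f,q,\rho_1,\rho_2\in L^2_{\mathbb F}$.

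Since $\mathbb F$ is Brownian, local martingales are continuous and adapted càdlàg processes are predictable. An $\mathbb S^n$-valued process $N$ is *increasing* if it is adapted and càdlàg, $N(0)=0$, and $N(t)\ge N(s)$ for $t\ge s$. In that case $dN=N'd\nu$, where $\nu=\operatorname{tr}N$ and $N'$ is predictable with $0\le N'\le I$. We write $dN\,\theta=N'\theta\,d\nu$. Integrals $\int_s^t$ are taken over $(s,t]$.

We use two facts of linear algebra; see Albert [2]. If $R\ge0$ and $\rho\in\operatorname{ran}R$, the minimum of $\langle Rv,v\rangle+2\langle\rho,v\rangle$ is $-\langle R^\dagger\rho,\rho\rangle$, attained exactly when $Rv+\rho=0$. A symmetric matrix $\left(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right)$ is nonnegative if and only if $R\ge0$, $\operatorname{ran}S\subset\operatorname{ran}R$ and $Q\ge S^\top R^\dagger S$.

The next lemma is standard; see [16, Chapter 7], and El Karoui–Huang [5] for the last assertion.

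**Lemma 2.1.** *Under (A1)–(A2), equation (1.1) has a unique solution with $Y,Z\in L^2_{\mathbb F}$, and*
$$
\mathbb E\sup_t|Y(t)|^2+\|Z\|^2\le K\big(\mathbb E|\xi|^2+\|u\|^2+\|f\|^2\big).
$$
*This remains true if boundedness of $A,C$ is replaced by boundedness of the random variable $\int_0^T(|A|^2+|C|^2)dt$.*

Denote the halved partial gradients of $\ell$ by
$$
\begin{aligned}
\ell_Y&=QY+S_1^\top Z+S_2^\top u+q,\\
\ell_Z&=S_1Y+R_{11}Z+R_{12}u+\rho_1,\\
\ell_u&=S_2Y+R_{21}Z+R_{22}u+\rho_2.
\end{aligned} \tag{2.1}
$$
Unless arguments are displayed, $b$, $\ell$ and these gradients are evaluated at $(Y,Z,u)$. The *adjoint process* of a control $u$ is the solution of
$$
dX=(\ell_Y-A^\top X)\,dt+(\ell_Z-C^\top X)\,dW,\qquad X(0)=GY(0)+g. \tag{2.2}
$$
It satisfies $\mathbb E\sup_t|X(t)|^2<\infty$. The *residual* of $u$ is $r=\ell_u-B^\top X$. The following computation is the one behind [11, Theorem 3.1].

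**Lemma 2.2.** *Let (A1)–(A2) hold. For $u,w\in\mathcal U$,*
$$
J(\xi;u+w)=J(\xi;u)+2[\![r,w]\!]+a(w). \tag{2.3}
$$
*If the cost is not convex, then $V(\xi)=-\infty$. If it is convex, then $u$ is optimal exactly when $r=0$. If $\varepsilon=J(\xi;u)-V(\xi)$ is finite, then*
$$
[\![r,w]\!]^2\le\varepsilon\,a(w),\qquad \|r\|^2\le K\varepsilon. \tag{2.4}
$$

*Proof.* Let $(Y^w,Z^w)$ be the state for the control $w$ and zero data. Itô's formula for $\langle X,Y^w\rangle$ gives
$$
\langle X(0),Y^w(0)\rangle+[\![\ell_Y,Y^w]\!]+[\![\ell_Z,Z^w]\!]=-[\![B^\top X,w]\!].
$$
Expanding $J$ now yields (2.3). Replacing $w$ by its real multiples gives the next two assertions and the first bound in (2.4). For the second bound take $w=r$ and use $a(w)\le K\|w\|^2$. ∎

Fix $\kappa>0$ such that
$$
\kappa|x|^2+2\langle x,Ax+Cz\rangle+|z|^2\ge\tfrac12(|x|^2+|z|^2),\qquad x,z\in\mathbb R^n. \tag{2.5}
$$
In [11, 12], Itô's formula for a quadratic function of $Y$ is used to remove $G$ and $Q$. We use the same device to make the weights on the state negative.

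**Lemma 2.3.** *Let (A1)–(A2) hold. After changing $J$ by a constant independent of $u$, one may assume that*
$$
G\le-I,\qquad \ell^0(Y,Z,0)\le-|Y|^2-|Z|^2\quad\text{for all }Y,Z\in\mathbb R^n. \tag{2.6}
$$

*Proof.* Let $h(t)=\lambda e^{\kappa t}$. By Itô's formula,
$$
h(T)\mathbb E|\xi|^2-\lambda|Y(0)|^2=\mathbb E\int_0^Th\big(\kappa|Y|^2+2\langle Y,b\rangle+|Z|^2\big)dt.
$$
Hence $J-h(T)\mathbb E|\xi|^2$ has the form (1.2), with $G,Q,S_1,S_2,R_{11},q$ replaced by
$$
G-\lambda I,\quad Q-h(\kappa I+A+A^\top),\quad S_1-hC^\top,\quad S_2-hB^\top,\quad R_{11}-hI,\quad q-hf.
$$
By (2.5), these satisfy (2.6) for large $\lambda$. ∎

**From now on (A1), (A2) and (2.6) are in force.** For a general problem, one applies the results to the weights just displayed and adds $h(T)\mathbb E|\xi|^2$ to the value. The form $a$, the weight $R_{22}$ and the optimal controls are unchanged.

## 3 A characterization of convexity in terms of a Riccati equation

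### 3.1 The Riccati equation and the linear BSDE

Let $\Sigma,\Lambda\in\mathbb S^n$ and $\varphi,\beta\in\mathbb R^n$. For $x\in\mathbb R^n$ and $v=(z,u)\in\mathbb R^{n+m}$, define
$$
\begin{gathered}
\mathcal L(x,v)=\ell(Y,Z,u)-2\langle x,b(Y,Z,u)\rangle+\langle\Sigma z,z\rangle,\\
\text{where }\ Y=\varphi-\Sigma x,\quad Z=\beta-\Lambda x-\Sigma z.
\end{gathered} \tag{3.1}
$$
Expanding gives
$$
\mathcal L(x,v)=\langle\hat Qx,x\rangle+2\langle\hat Sx,v\rangle+\langle\hat Rv,v\rangle-2\langle\hat q,x\rangle+2\langle\hat\rho,v\rangle+\ell(\varphi,\beta,0), \tag{3.2}
$$
where
$$
\begin{aligned}
\hat Q&=A\Sigma+\Sigma A^\top+C\Lambda+\Lambda C^\top+\Sigma Q\Sigma+\Lambda S_1\Sigma+\Sigma S_1^\top\Lambda+\Lambda R_{11}\Lambda,\\[2pt]
\hat S&=\begin{pmatrix}\Sigma(C^\top+S_1\Sigma+R_{11}\Lambda)\\-(B^\top+S_2\Sigma+R_{21}\Lambda)\end{pmatrix},\qquad
\hat R=\begin{pmatrix}\Sigma+\Sigma R_{11}\Sigma&-\Sigma R_{12}\\-R_{21}\Sigma&R_{22}\end{pmatrix},\\[2pt]
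\hat q&=A\varphi+C\beta+f+\Sigma(Q\varphi+S_1^\top\beta+q)+\Lambda(S_1\varphi+R_{11}\beta+\rho_1),\\[2pt]
\hat\rho&=\begin{pmatrix}-\Sigma(S_1\varphi+R_{11}\beta+\rho_1)\\S_2\varphi+R_{21}\beta+\rho_2\end{pmatrix}.
\end{aligned}
$$
We denote the sum of the first three terms of (3.2) by $\mathcal L^0(x,v)$, and set
$$
\Gamma=\hat Q-\hat S^\top\hat R^\dagger\hat S,\qquad
\alpha=\hat q+\hat S^\top\hat R^\dagger\hat\rho,\qquad
\gamma=\ell(\varphi,\beta,0)-\langle\hat R^\dagger\hat\rho,\hat\rho\rangle. \tag{3.3}
$$
When $\Sigma$ and $\varphi$ are processes, we also put
$$
\hat G=\Sigma(0)+\Sigma(0)G\Sigma(0),\qquad \hat g=\Sigma(0)\big(G\varphi(0)+g\big).
$$

**Definition 3.1.** A *solution of the Riccati equation* is a triple $(\Sigma,\Lambda,N)$ of $\mathbb S^n$-valued processes satisfying
$$
\begin{cases}
d\Sigma=\Gamma\,dt-dN+\Lambda\,dW,\qquad \Sigma(T)=0,\\
\hat R\ge0,\quad \operatorname{ran}\hat S\subset\operatorname{ran}\hat R\quad dt\otimes d\mathbb P\text{-a.e.},\qquad \hat G\ge0.
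\end{cases} \tag{3.4}
$$
Here $\Sigma\ge0$ is bounded, adapted and càdlàg, $\Lambda\in L^2_{\mathbb F}$, $N$ is increasing, and $\Gamma$ is pathwise integrable.

Equation (3.4) does not involve the data, and $\Sigma$ determines $\Lambda$ and $N$.

**Definition 3.2.** Fix a solution of (3.4) and consider
$$
\begin{cases}
d\varphi=\alpha\,dt-dN\,\theta+\beta\,dW,\qquad\varphi(T)=\xi,\\
\hat\rho\in\operatorname{ran}\hat R\quad dt\otimes d\mathbb P\text{-a.e.}
\end{cases} \tag{3.5}
$$
A *solution on $[s,T]$* is a predictable triple $(\varphi,\beta,\theta)$, with $\varphi$ càdlàg, which satisfies (3.5) there and whose *energy*
$$
\mathcal E=\int_s^T\big(|\varphi|^2+|\beta|^2+\langle\hat R^\dagger\hat\rho,\hat\rho\rangle\big)dt+\int_s^T\langle dN\,\theta,\theta\rangle \tag{3.6}
$$
has finite expectation. Solutions with the same $\varphi$, $\beta$ and $dN\,\theta$ are identified. A solution on $[0,T]$ is *compatible* if $\hat g\in\operatorname{ran}\hat G$. For a compatible solution we put
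$$
\mathcal V=\langle G\varphi(0),\varphi(0)\rangle+2\langle g,\varphi(0)\rangle-\langle\hat G^\dagger\hat g,\hat g\rangle
+\mathbb E\int_0^T\gamma\,dt-\mathbb E\int_0^T\langle dN\,\theta,\theta\rangle. \tag{3.7}
$$

The terms at time zero come from the following identity, valid for $y=\varphi(0)-\Sigma(0)x$:
$$
\langle Gy,y\rangle+2\langle g,y\rangle+\langle\Sigma(0)x,x\rangle
=\langle G\varphi(0),\varphi(0)\rangle+2\langle g,\varphi(0)\rangle+\langle\hat Gx,x\rangle-2\langle\hat g,x\rangle. \tag{3.8}
$$
Optimal controls will be described by the feedback relations
$$
\begin{gathered}
Y=\varphi-\Sigma X,\qquad
\mathcal K\begin{pmatrix}Z\\u\end{pmatrix}
=\begin{pmatrix}\beta-\Lambda X+\Sigma(C^\top X-S_1Y-\rho_1)\\B^\top X-S_2Y-\rho_2\end{pmatrix},\\
\text{where }\ \mathcal K=\begin{pmatrix}I+\Sigma R_{11}&\Sigma R_{12}\\R_{21}&R_{22}\end{pmatrix}.
\end{gathered} \tag{3.9}
$$

**Lemma 3.3.** *Fix a point $(t,\omega)$ at which $\hat R\ge0$ and $\operatorname{ran}\hat S\subset\operatorname{ran}\hat R$, and let $\varphi,\beta\in\mathbb R^n$.*

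(i) *If $\hat\rho\in\operatorname{ran}\hat R$, then $\min_v\mathcal L(x,v)=\langle\Gamma x,x\rangle-2\langle\alpha,x\rangle+\gamma$.*

(ii) *Suppose that the vectors $X,Y,Z,u$ satisfy (3.9). Put $\mu=\ell_Y-A^\top X$, $z=\ell_Z-C^\top X$ and $v=(z,u)$. Then $\hat Rv+\hat SX+\hat\rho=0$, so that $\hat\rho\in\operatorname{ran}\hat R$, and*
$$
\begin{aligned}
\alpha&=b+\Gamma X+\Sigma\mu+\Lambda z,\\
\gamma&=\ell+\langle\Gamma X,X\rangle+2\langle X,\Sigma\mu+\Lambda z\rangle+\langle\Sigma z,z\rangle.
\end{aligned} \tag{3.10}
$$

*Proof.* Part (i) follows by minimizing (3.2).

For (ii), the two rows of the linear system in (3.9) say that $Z=\beta-\Lambda X-\Sigma z$ and $\ell_u=B^\top X$. Differentiating (3.1) at $(X,v)$ therefore gives
$$
\tfrac12\nabla_v\mathcal L=\begin{pmatrix}\Sigma(z-\ell_Z+C^\top X)\\ \ell_u-B^\top X\end{pmatrix}=0,\qquad
\tfrac12\nabla_x\mathcal L=-(b+\Sigma\mu+\Lambda z).
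$$
By (3.2), the first gradient is $\hat Rv+\hat SX+\hat\rho$. The second is $\hat QX+\hat S^\top v-\hat q$, which equals $\Gamma X-\alpha$ because $\hat S^\top v=\hat S^\top\hat R^\dagger\hat Rv$. This proves the formula for $\alpha$. Since $v$ attains the minimum in (i), substitution there gives the formula for $\gamma$. ∎

### 3.2 A lower bound for the cost

In this subsection $(\Sigma,\Lambda,N)$ is any solution of (3.4).

**Lemma 3.4.** *Let $(\varphi,\beta,\theta)$ be predictable on $[s,T]$, with $\hat\rho\in\operatorname{ran}\hat R$ and $\mathbb E\mathcal E<\infty$. Then, for $t\in[s,T]$,*
$$
\Big(\mathbb E_t\Big[\int_t^T|\alpha|\,d\sigma+\int_t^T|N'\theta|\,d\nu\Big]\Big)^2
\le K\,\mathbb E_t\Big[\mathcal E+\int_0^T(|f|^2+|q|^2+|\rho_1|^2)\,d\sigma\Big]. \tag{3.11}
$$
*If the triple solves (3.5), then $|\varphi|^2$ is of class (D).*

*Proof.* Since $R_{11}\le-I$, we have $\operatorname{tr}\hat Q\le K-\frac12|\Lambda|^2$. Taking traces and conditional expectations in (3.4) gives
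$$
\mathbb E_t\Big[\int_t^T\big(|\Lambda|^2+\operatorname{tr}(\hat S^\top\hat R^\dagger\hat S)\big)d\sigma+\nu(T)-\nu(t)\Big]\le K.
$$
Now (3.11) follows from the conditional Cauchy–Schwarz inequality and the bounds
$$
\begin{gathered}
|\hat q|\le K(1+|\Lambda|)(|\varphi|+|\beta|+|f|+|q|+|\rho_1|),\\
|\hat S^\top\hat R^\dagger\hat\rho|^2\le\operatorname{tr}(\hat S^\top\hat R^\dagger\hat S)\,\langle\hat R^\dagger\hat\rho,\hat\rho\rangle,\qquad
|N'\theta|^2\le\langle N'\theta,\theta\rangle.
\end{gathered}
$$
For a solution, $\varphi(t)=\mathbb E_t[\xi-\int_t^T\alpha\,d\sigma+\int_t^TdN\,\theta]$. By (3.11) and right-continuity, $|\varphi|^2$ is dominated by a uniformly integrable martingale. ∎

**Proposition 3.5.** *Let $(\varphi,\beta,\theta)$ solve (3.5) on $[s,T]$, and put*
$$
c(t)=\mathbb E_t\Big[\int_t^T\gamma\,d\sigma-\int_t^T\langle dN\,\theta,\theta\rangle\Big].
$$
*Then, for all $u\in\mathcal U$, $t\in[s,T]$ and $x\in\mathbb R^n$,*
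$$
\mathbb E_t\int_t^T\ell\,d\sigma\ \ge\ c(t)+2\langle x,\varphi(t)-Y(t)\rangle-\langle\Sigma(t)x,x\rangle. \tag{3.12}
$$
*If $s=0$ and the solution is compatible, then $J(\xi;u)\ge\mathcal V$ for every $u\in\mathcal U$.*

*Proof.* For $\varepsilon>0$ put $\varepsilon_t=\varepsilon e^{-\kappa t}$ and $P=\Sigma+\varepsilon_tI$. Define
$$
\bar x=P^{-1}(\varphi-Y),\qquad \bar z=P^{-1}(\beta-Z-\Lambda\bar x),\qquad \psi=\langle P^{-1}(\varphi-Y),\varphi-Y\rangle.
$$
The function $(P,y)\mapsto\langle P^{-1}y,y\rangle$ is smooth and jointly convex on $\{P>0\}$. The jump corrections in Itô's formula are therefore nonnegative, and, up to a continuous local martingale,
$$
d\psi\ge\big\{2\langle\bar x,\alpha-b\rangle-\langle\Gamma\bar x,\bar x\rangle+\kappa\varepsilon_t|\bar x|^2+\langle P\bar z,\bar z\rangle\big\}dt+\langle dN\,\bar x_-,\bar x_--2\theta\rangle.
$$
The last term is at least $-\langle dN\,\theta,\theta\rangle$.

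To estimate the braces, note that
$$
\varphi-\Sigma\bar x=Y+\varepsilon_t\bar x,\qquad \beta-\Lambda\bar x-\Sigma\bar z=Z+\varepsilon_t\bar z.
$$
By Lemma 3.3(i), applied to $\mathcal L(\bar x,(\bar z,u))$, the braces are at least
$$
\gamma-\ell(Y+\varepsilon_t\bar x,Z+\varepsilon_t\bar z,u)+\varepsilon_t\big(\kappa|\bar x|^2+2\langle\bar x,A\bar x+C\bar z\rangle+|\bar z|^2\big).
$$
By (2.6),
$$
\ell(Y+\varepsilon_t\bar x,Z+\varepsilon_t\bar z,u)\le\ell+2\varepsilon_t\langle\ell_Y,\bar x\rangle+2\varepsilon_t\langle\ell_Z,\bar z\rangle.
$$
Together with (2.5), this bounds the braces below by $\gamma-\ell-2\varepsilon(|\ell_Y|^2+|\ell_Z|^2)$.

We have $\psi(T)=0$, and $\psi$ is of class (D) by Lemma 3.4. Localizing by stopping times that eventually equal $T$, we obtain
$$
\psi(t)\le\mathbb E_t\int_t^T\ell\,d\sigma-c(t)+2\varepsilon\,\mathbb E_t\int_t^T(|\ell_Y|^2+|\ell_Z|^2)\,d\sigma.
$$
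Since $\psi\ge2\langle x,\varphi-Y\rangle-\langle Px,x\rangle$, letting $\varepsilon\to0$ proves (3.12).

Now take $t=s=0$. The right side of (3.12) is bounded above in $x$, so $\varphi(0)-Y(0)=\Sigma(0)x_0$ for some $x_0$. Choosing $x=x_0$ gives $\mathbb E\int_0^T\ell\,dt\ge c(0)+\langle\Sigma(0)x_0,x_0\rangle$. By (3.8) and compatibility, $J(\xi;u)\ge\mathcal V$. ∎

### 3.3 The minimal solution

As in Lemma 2.2, let $(Y^u,Z^u)$ be the state for zero data. Put
$$
I_t(u)=\mathbb E_t\int_t^T\ell^0(Y^u,Z^u,u)\,d\sigma.
$$
Both $Y^u(t)$ and $I_t(u)$ depend only on the restriction of $u$ to $(t,T]$.

**Theorem 3.6.** *Let (A1) and (2.6) hold. The cost is convex if and only if (3.4) has a solution. In that case there is a solution such that, for every $t\in[0,T]$ and $x\in\mathbb R^n$,*
$$
\langle\Sigma(t)x,x\rangle=\operatorname*{ess\,sup}_{u\in\mathcal U}\big\{2\langle x,Y^u(t)\rangle-I_t(u)\big\}. \tag{3.13}
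$$
*This solution is minimal: $\Sigma\le\tilde\Sigma$ for every solution $(\tilde\Sigma,\tilde\Lambda,\tilde N)$. If the coefficients are deterministic, then $\Sigma$ and $N$ are deterministic and $\Lambda=0$.*

*Proof.* Suppose that $(\tilde\Sigma,\tilde\Lambda,\tilde N)$ solves (3.4). For zero data, the zero triple is a compatible solution of the corresponding equation (3.5). Proposition 3.5 gives $a\ge0$. Inequality (3.12), with $-x$ in place of $x$, shows that $\langle\tilde\Sigma(t)x,x\rangle$ dominates the right side of (3.13).

It remains to assume $a\ge0$ and to construct a solution satisfying (3.13).

*Step 1. A bound on the state.* Let $F\in\mathcal F_t$, and let $(\tilde Y,\tilde Z)$ be the state for the control $1_F1_{(t,T]}u$ and zero data. It equals $1_F(Y^u,Z^u)$ on $[t,T]$. Convexity and (2.6) give
$$
|\tilde Y(0)|^2+\mathbb E\int_0^t(|\tilde Y|^2+|\tilde Z|^2)\,d\sigma\le\mathbb E[1_FI_t(u)].
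$$
Integrating the state equation over $[0,t]$ bounds $\mathbb E|\tilde Y(t)|^2$ by a constant $K_0$ times the left side. Hence
$$
|Y^u(t)|^2\le K_0I_t(u). \tag{3.14}
$$

*Step 2. Definition of $\Sigma(t)$.* Fix $t$, and let $I_t(u,w)$ be the symmetric bilinear form associated with $I_t$. The maps $u\mapsto Y^u(t)$ and $u\mapsto I_t(u,w)$ commute with multiplication by bounded $\mathcal F_t$-measurable variables.

For $i=1,\dots,n$, the functional $\mathbb E[2Y_i^u(t)-I_t(u)]$ is bounded above, by (3.14). Choose $u_i^k$ within $1/k$ of its supremum. The parallelogram identity gives
$$
\mathbb EI_t(u_i^k-u_i^l)\le2/k+2/l.
$$
Thus $\mathbb EI_t(u_i^k)$ is bounded, and $Y^{u_i^k}(t)$ converges in $L^2$. Take the limit as the $i$th column of $\Sigma(t)$.

Perturbing $u_i^k$ by real multiples of $w$ gives
$$
\big|\mathbb E[Y_i^w(t)-I_t(u_i^k,w)]\big|^2\le k^{-1}\mathbb EI_t(w).
$$
Multiplying $w$ by an $\mathcal F_t$-measurable sign, we may move the absolute value inside the expectation. It follows that, in $L^1$,
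$$
I_t(u_i^k,w)\to Y_i^w(t),\qquad I_t(u_i^k,u_j^k)\to\Sigma_{ij}(t).
$$
In particular, $\Sigma(t)$ is symmetric. For bounded $\mathcal F_t$-measurable $x$, the controls $u^k=\sum_ix_iu_i^k$ on $(t,T]$ satisfy
$$
Y^{u^k}(t)\to\Sigma(t)x\ \text{ in }L^2,\qquad I_t(u^k)\to\langle\Sigma(t)x,x\rangle\ \text{ in }L^1. \tag{3.15}
$$
Passing to the limit in $I_t(u^k-w)\ge0$ gives $\langle\Sigma(t)x,x\rangle\ge2\langle x,Y^w(t)\rangle-I_t(w)$. With (3.15), this proves (3.13).

By (3.14) and (3.15), $0\le\Sigma(t)\le K_0I$. Truncation and a diagonal argument now provide controls satisfying (3.15) for every square-integrable $\mathcal F_t$-measurable $x$.

*Step 3. A dynamic programming inequality.* Fix constant vectors $x,z\in\mathbb R^n$ and $u\in\mathbb R^m$, and put
$$
\Phi(Y,Z)=\ell^0(Y,Z,u)-2\langle x,AY+Bu+CZ\rangle.
$$
By (2.6), $\Phi$ is concave and
$$
\Phi(Y,Z)\le K(|x|^2+|u|^2)-\tfrac12(|Y|^2+|Z|^2). \tag{3.16}
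$$
For $s<t$ let $x'=x+z(W(t)-W(s))$. Let $(Y,Z)$ solve the state equation on $[s,t]$ with $f=0$, constant control $u$, and $Y(t)=-\Sigma(t)x'$.

Continue this control after $t$ by the controls of (3.15) corresponding to $-x'$. Apply (3.13) at time $s$ to $-x$, and pass to the limit using Lemma 2.1. This gives
$$
-\langle\Sigma(s)x,x\rangle\le2\langle x,Y(s)\rangle+\mathbb E_s\Big[\int_s^t\ell^0(Y,Z,u)\,d\sigma+\langle\Sigma(t)x',x'\rangle\Big].
$$
Substituting $Y(s)=-\mathbb E_s[\Sigma(t)x'+\int_s^t(AY+Bu+CZ)\,d\sigma]$, we find
$$
\mathbb E_s\langle(\Sigma(t)-\Sigma(s))x,x\rangle
\le\mathbb E_s\Big[\int_s^t\Phi(Y,Z)\,d\sigma+\langle\Sigma(t)z,z\rangle\,(W(t)-W(s))^2\Big]. \tag{3.17}
$$

*Step 4. Decomposition of $\Sigma$.* Take $z=0$ and $u=0$. By (3.16) and (3.17), $\langle\Sigma(t)x,x\rangle-K|x|^2t$ is a bounded supermartingale. By Step 2,
$$
\mathbb E\langle\Sigma(t)x,x\rangle=\sup_{w\in\mathcal U}\mathbb E\big[2\langle x,Y^w(t)\rangle-I_t(w)\big],
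$$
which is a supremum of continuous functions of $t$. The mean of the supermartingale is thus nonincreasing and lower semicontinuous, hence right-continuous.

By polarization, $\Sigma$ has a càdlàg modification. The Doob–Meyer and martingale representation theorems give
$$
\Sigma(t)=\Sigma(0)+D(t)+\int_0^t\Lambda\,dW.
$$
Since the supermartingales are bounded, $\Lambda\in L^2_{\mathbb F}$ and the total variation $\operatorname{Var}D$ is square-integrable.

*Step 5. Refining the partition.* Fix $s<t$ and divide $[s,t]$ into $2^k$ intervals $(t_i,t_{i+1}]$ of length $\delta_k$. Write $\Delta_i$ for increments over these intervals. Let $(Y_k,Z_k)$ equal, on each interval, the pair of Step 3 for that interval. Put $b_k=AY_k+Bu+CZ_k$. For $F\in\mathcal F_s$, summing (3.17) gives
$$
\mathbb E\big[1_F\langle(D(t)-D(s))x,x\rangle\big]
\le\mathbb E\Big[1_F\Big(\int_s^t\Phi(Y_k,Z_k)\,d\sigma+\sum_i\langle\Sigma(t_{i+1})z,z\rangle(\Delta_iW)^2\Big)\Big]. \tag{3.18}
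$$
Taking $F=\Omega$ and using (3.16), we see that $Y_k,Z_k,b_k$ are bounded in $L^2_{\mathbb F}$. We claim that
$$
Y_k\rightharpoonup-\Sigma x,\qquad Z_k\rightharpoonup-\Lambda x-\Sigma z\qquad\text{weakly in }L^2_{\mathbb F}(s,t).
$$

It suffices to test against $\eta1_{(s',t']}$, where $s'<t'$ are dyadic points of $[s,t]$ and $\eta$ is bounded and $\mathcal F_{s'}$-measurable. The sums below run over the intervals contained in $(s',t']$. First,
$$
\sum_i\Sigma(t_{i+1})(\Delta_iW)^2\to\int_{s'}^{t'}\Sigma\,d\sigma\quad\text{in }L^1. \tag{3.19}
$$
With $\Sigma(t_i)$ in place of $\Sigma(t_{i+1})$, this is the usual limit of quadratic variation sums. The $L^1$ norm of the difference is at most
$$
\Big(\mathbb E\sum_i|\Delta_i\Sigma|^2\Big)^{1/2}\Big(\mathbb E\sum_i(\Delta_iW)^4\Big)^{1/2}=O(\delta_k^{1/2}).
$$
Next, the state equation and Itô's isometry yield
$$
\begin{aligned}
\mathbb E\Big[\eta\int_{s'}^{t'}Y_k\,d\sigma\Big]&=-\mathbb E\Big[\eta\sum_i\delta_k\,\Sigma(t_{i+1})x\Big]+O(\delta_k^{1/2}),\\
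\mathbb E\Big[\eta\int_{s'}^{t'}Z_k\,d\sigma\Big]&=-\mathbb E\Big[\eta\sum_i\Delta_iW\,\Sigma(t_{i+1})(x+z\Delta_iW)\Big]
-\mathbb E\Big[\eta\sum_i\Delta_iW\int_{t_i}^{t_{i+1}}b_k\,d\sigma\Big].
\end{aligned}
$$
The first line gives the limit of $Y_k$. The last term of the second line is $O(\delta_k^{1/2}\|b_k\|)$. Moreover,
$$
\mathbb E\Big[\eta\sum_i\Delta_iW\,\Sigma(t_{i+1})\Big]=\mathbb E\Big[\eta\int_{s'}^{t'}\Lambda\,d\sigma\Big]+\mathbb E\Big[\eta\sum_i\Delta_iW\,\Delta_iD\Big],
$$
and the final term is bounded by $K\,\mathbb E[\max_i|\Delta_iW|\operatorname{Var}D]\to0$. With (3.19), this proves the claim.

A continuous concave functional on a Hilbert space is weakly upper semicontinuous. Hence (3.18) and (3.19) give, with $v=(z,u)$,
$$
\mathbb E\big[1_F\langle(D(t)-D(s))x,x\rangle\big]\le\mathbb E\Big[1_F\int_s^t\mathcal L^0(x,v)\,d\sigma\Big].
$$

*Step 6. Identification of the equation.* We have shown that $\int_0^t\mathcal L^0(x,v)\,d\sigma-\langle D(t)x,x\rangle$ is a submartingale of integrable variation. Its martingale part is continuous and of finite variation, hence zero. The process is therefore nondecreasing, simultaneously for all rational $(x,v)$.

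Take the pathwise Lebesgue decomposition $dD=\dot D\,dt+dD^{\rm s}$. Then
$$
dD^{\rm s}\le0,\qquad \begin{pmatrix}\hat Q-\dot D&\hat S^\top\\ \hat S&\hat R\end{pmatrix}\ge0\quad\text{a.e.}
$$
Consequently $\hat R\ge0$, $\operatorname{ran}\hat S\subset\operatorname{ran}\hat R$ and $\dot D\le\Gamma\le\hat Q$. Thus $\Gamma$ is pathwise integrable, and $N(t)=\int_0^t\Gamma\,d\sigma-D(t)$ is increasing.

Formula (3.13) gives $\Sigma(T)=0$. By (3.15) at $t=0$, we have $\langle\hat Gx,x\rangle=\lim_ka(u^k)\ge0$. So (3.4) holds.

Finally, suppose that the coefficients are deterministic. If $u$ is adapted to the increments of $W$ after $t$, the expression in braces in (3.13) is a constant. Finite pastings of such controls over $\mathcal F_t$-measurable partitions are dense in $L^2_{\mathbb F}(t,T)$, and the expression is continuous from this space into $L^1$. The essential supremum is therefore deterministic. Then $\Sigma=\mathbb E\Sigma$ has finite variation, so $\Lambda=0$ and $N$ is deterministic. ∎

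## 4 Construction of optimal controls

When the cost is convex, $(\Sigma,\Lambda,N)$ now denotes the minimal solution of (3.4), and (3.5) is formed with it.

### 4.1 The convex case

**Lemma 4.1.** *Let the cost be convex. Let $u$ have zero residual, state $(Y,Z)$ and adjoint process $X$, and put $z=\ell_Z-C^\top X$. Then*
$$
\varphi=Y+\Sigma X,\qquad\beta=Z+\Lambda X+\Sigma z,\qquad\theta=X \tag{4.1}
$$
*is a compatible solution of (3.5), and $\mathcal V=J(\xi;u)$.*

*Proof.* Relations (3.9) hold by (4.1) and $r=0$. Lemma 3.3(ii) gives the range condition. By Itô's formula and (3.10), $\varphi$ satisfies the equation in (3.5), and
$$
d\langle\Sigma X,X\rangle=(\gamma-\ell)\,dt-\langle dN\,X,X\rangle
$$
up to a continuous local martingale. By (2.6),
$$
2|q|^2+2|\rho_1|^2-\gamma\ \ge\ \tfrac12(|\varphi|^2+|\beta|^2)+\langle\hat R^\dagger\hat\rho,\hat\rho\rangle\ \ge\ 0.
$$
Localize by stopping times that eventually equal $T$. Use dominated convergence for $\langle\Sigma X,X\rangle$ and $\ell$, and monotone convergence for the other terms. We obtain $\mathbb E\mathcal E<\infty$ and
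$$
\mathbb E\int_0^T\ell\,dt=\langle\Sigma(0)X(0),X(0)\rangle+\mathbb E\int_0^T\gamma\,dt-\mathbb E\int_0^T\langle dN\,\theta,\theta\rangle.
$$
The initial condition in (2.2) reads $(I+G\Sigma(0))X(0)=G\varphi(0)+g$. Multiplying by $\Sigma(0)$ gives $\hat GX(0)=\hat g$. The solution is thus compatible, and (3.8) gives $J(\xi;u)=\mathcal V$. ∎

Minimality of $\Sigma$ enters through the next lemma.

**Lemma 4.2.** *Let the cost be convex. On each interval $[s,T]$, equation (3.5) has at most one solution.*

*Proof.* By linearity, we may assume that the data vanish. Then (3.12) reads
$$
I_t(u)+2\langle x,Y^u(t)\rangle+\langle\Sigma(t)x,x\rangle\ge c(t)+2\langle x,\varphi(t)\rangle.
$$
By (3.13), the essential infimum of the left side over $u$ is zero. Thus $c(t)+2\langle x,\varphi(t)\rangle\le0$ for all rational $x$, which forces $\varphi(t)=0$. Hence $\varphi=0$, and then $\beta=0$, $\alpha=0$ and $dN\,\theta=0$. ∎

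**Theorem 4.3.** *Let (A1), (A2) and (2.6) hold, and let the cost be convex. Then $V(\xi)>-\infty$ if and only if (3.5) has a compatible solution. In that case the solution is unique, and $V(\xi)$ equals the number $\mathcal V$ in (3.7).*

*Proof.* Sufficiency follows from Proposition 3.5, and uniqueness from Lemma 4.2.

Suppose that $V(\xi)$ is finite. Choose controls $u_k$ with $\varepsilon_k=J(\xi;u_k)-V(\xi)\to0$, and let $r_k$ be their residuals. The parallelogram identity gives $a(u_k-u_j)\le2(\varepsilon_k+\varepsilon_j)$, so $a(u_k)$ is bounded. By (2.4),
$$
\|r_k\|\to0,\qquad[\![r_k,u_k]\!]\to0.
$$

Neither the state nor the adjoint process depends on $\rho_2$. Hence $u_k$ has zero residual once $\rho_2$ is replaced by $\rho_2-r_k$. For these modified data, Lemma 4.1 provides a compatible solution $(\varphi_k,\beta_k,\theta_k)$, with
$$
\mathcal V_k=J(\xi;u_k)-2[\![r_k,u_k]\!]\to V(\xi).
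$$

Likewise, $u_k-u_j$ has zero residual for the data $(0,0,0,0,0,r_j-r_k)$. For these data the zero control has zero cost. By (2.3), the cost of $u_k-u_j$ is therefore $-a(u_k-u_j)$. Its triple (4.1) is the difference of the $k$th and $j$th triples.

Apply Lemma 4.1 to this difference, and denote its energy by $\mathcal E_{kj}$. Since its data $g,q,\rho_1$ vanish, (2.6) makes every term in (3.7) nonpositive. We get
$$
|\varphi_k(0)-\varphi_j(0)|^2+\mathbb E\,\mathcal E_{kj}\le a(u_k-u_j)\to0. \tag{4.2}
$$

Consequently $\varphi_k(0)$ converges. The processes $\varphi_k$, $\beta_k$ and $w_k=(\hat R^\dagger)^{1/2}\hat\rho_k$ converge in $L^2_{\mathbb F}$, say to $\varphi$, $\beta$ and $w$. Also $(N')^{1/2}\theta_k$ converges in $L^2(d\nu\,d\mathbb P)$. Its limit takes values in $\operatorname{ran}N'$, so it equals $(N')^{1/2}\theta$ for some predictable $\theta$.

Form $\hat\rho$ from $(\varphi,\beta)$ and the original data. Since $\|r_k\|\to0$, we have $\hat\rho_k\to\hat\rho$ in $L^2_{\mathbb F}$. From $\hat\rho_k=\hat R^{1/2}w_k$ and $w_k\in\operatorname{ran}\hat R$, it follows that
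$$
\hat\rho\in\operatorname{ran}\hat R,\qquad w=(\hat R^\dagger)^{1/2}\hat\rho.
$$
In particular, the limit has finite expected energy. Estimate (3.11), applied to differences, gives
$$
\mathbb E\int_0^T|\alpha_k-\alpha|\,dt+\mathbb E\int_0^T|N'(\theta_k-\theta)|\,d\nu\to0.
$$
Therefore $\varphi_k$ converges uniformly in probability to a càdlàg version of $\varphi$, and $(\varphi,\beta,\theta)$ solves (3.5). It is compatible because $\operatorname{ran}\hat G$ is closed. Each term of (3.7) passes to the limit, so $\mathcal V=\lim_k\mathcal V_k=V(\xi)$. ∎

**Theorem 4.4.** *Let (A1), (A2) and (2.6) hold. Suppose that $V(\xi)>-\infty$, and let $(\varphi,\beta,\theta)$ be the solution of (3.5). A control $u\in\mathcal U$ is optimal if and only if there are $Z\in L^2_{\mathbb F}$ and a continuous adapted process $X$ such that, with $Y=\varphi-\Sigma X$,*
$$
\begin{cases}
dX=(\ell_Y-A^\top X)\,dt+(\ell_Z-C^\top X)\,dW,\\[2pt]
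(I+G\Sigma(0))X(0)=G\varphi(0)+g,\\[2pt]
\mathcal K\begin{pmatrix}Z\\u\end{pmatrix}
=\begin{pmatrix}\beta-\Lambda X+\Sigma(C^\top X-S_1Y-\rho_1)\\B^\top X-S_2Y-\rho_2\end{pmatrix},\\[8pt]
dN\,(X-\theta)=0.
\end{cases} \tag{4.3}
$$
*In that case $(Y,Z)$ is the corresponding optimal state.*

*Proof.* The cost is convex by Lemma 2.2. If $u$ is optimal, its residual is zero. By Lemmas 4.1 and 4.2, the triple (4.1) coincides with $(\varphi,\beta,\theta)$. This gives (4.3).

Conversely, suppose that (4.3) holds. Given $(Z,u)$, the equation for $X$ is linear, with bounded coefficients and square-integrable free terms. Hence $X,Y\in L^2_{\mathbb F}$. Let $\mu$ and $z$ be the drift and diffusion coefficients of $X$. Itô's formula gives
$$
dY=(\alpha-\Gamma X-\Sigma\mu-\Lambda z)\,dt+dN\,(X-\theta)+(\beta-\Lambda X-\Sigma z)\,dW.
$$
By Lemma 3.3(ii) and (4.3), the right side equals $b\,dt+Z\,dW$. Also $Y(T)=\xi$, so $(Y,Z)$ is the state of $u$.

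The initial condition says that $X(0)=GY(0)+g$, so $X$ is the adjoint process. The second row of the linear system says that the residual vanishes. By Lemma 2.2, $u$ is optimal. ∎

### 4.2 The nondegenerate case

The process $N$ can grow only where $\mathcal K$ degenerates. A forward analogue is [17, Theorem 4.2]; here the fact follows from Lemma 4.2. We set $|\mathcal K^{-1}|=\infty$ where $\mathcal K$ is singular.

**Proposition 4.5.** *Let the cost be convex. Almost surely, $N(t)=N(s)$ for all $s<t$ such that $|\mathcal K^{-1}|$ is essentially bounded on $(s,t)$.*

*Proof.* Take zero data. Fix a rational $s$, an integer $k$ and an index $i$. Define
$$
\tau=T\wedge\inf\Big\{t>s:\ \int_s^t1_{\{|\mathcal K^{-1}|>k\}}\,d\sigma>0\ \text{ or }\ \int_s^t|\Lambda|^2d\sigma>k\Big\}.
$$
Almost everywhere on $(s,\tau]$, we can solve (3.9) with $X=0$ for arbitrary vectors $\varphi,\beta$. Lemma 3.3(ii) then gives $\hat\rho=-\hat Rv$ and $\alpha=b+\Sigma\mu+\Lambda z$. Thus the range condition holds automatically there, and
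$$
\langle\hat R^\dagger\hat\rho,\hat\rho\rangle\le K_k(|\varphi|^2+|\beta|^2),\qquad
\alpha=A_1\varphi+C_1\beta,\qquad |A_1|+|C_1|\le K_k(1+|\Lambda|).
$$

Let $\theta=\mathbf e_i1_{(s,\tau]}1_{\{\nu\le k\}}$, so that $\int_s^\cdot dN\,\theta$ is bounded. Apply the last assertion of Lemma 2.1 to the unknown $\varphi+\int_s^\cdot dN\,\theta$. It gives a square-integrable solution on $[s,T]$ of
$$
d\varphi=1_{(s,\tau]}(A_1\varphi+C_1\beta)\,dt-dN\,\theta+\beta\,dW,\qquad\varphi(T)=0.
$$
This solution vanishes after $\tau$, so it solves (3.5) in the sense of Definition 3.2. By Lemma 4.2, $dN\,\theta=0$. The assertion follows by varying $s,k,i$ and using the right-continuity of $N$. ∎

**Corollary 4.6.** *Let (A1), (A2), (2.6) and (1.3) hold. Then $\mathcal K^{-1}$ is bounded, $N=0$, and $I+G\Sigma(0)$ is invertible. For all data, (3.5) and (4.3) are uniquely solvable. The unique optimal control is given by (4.3), and the value by (3.7).*

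*Proof.* Write $R=(R_{ij})_{i,j=1,2}$. By (1.3) and Lemma 2.1, after decreasing $\delta$ we have $a(u)\ge\delta(\|Z^u\|^2+\|u\|^2)$. The problem with $R$ replaced by $R-\delta I$ is therefore convex, and it satisfies (2.6). By (3.13), its minimal solution satisfies $\tilde\Sigma\ge\Sigma$.

Given $z$, choose $\tilde z$ with $\tilde\Sigma\tilde z=\Sigma z$. The Cauchy–Schwarz inequality gives $\langle\tilde\Sigma\tilde z,\tilde z\rangle\le\langle\Sigma z,z\rangle$. The condition $\hat R\ge0$ for the modified problem then yields
$$
\langle Rw,w\rangle+\langle\Sigma z,z\rangle\ge\delta|w|^2,\qquad w=(-\Sigma z,u).
$$
Suppose that $\mathcal K(Z,u)=p=(p_1,p_2)$, and take $z=R_{11}Z+R_{12}u$. Then $w=(Z-p_1,u)$ and $Rw=(z,p_2)-R(p_1,0)$. Hence
$$
\delta|w|^2\le\langle p_2,u\rangle-\langle R(p_1,0),w\rangle\le K|p||w|.
$$
So $\mathcal K^{-1}$ is bounded, and $N=0$ by Proposition 4.5.

By (1.3) and the Lax–Milgram theorem, a unique optimal control exists for all data. If $g$ is the only nonzero datum, then $\varphi=0$, and (4.3) shows that $g\in\operatorname{ran}(I+G\Sigma(0))$. This matrix is therefore invertible.

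Theorems 4.3 and 4.4 give the solvability of (3.5) and (4.3). A solution of (4.3) consists of the optimal control, its state and its adjoint process, so it is unique. ∎

Suppose in addition that the coefficients are deterministic and $R_{12}=0$. Then $\Lambda=0$, and the differential equation in (3.4) becomes
$$
\dot\Sigma=A\Sigma+\Sigma A^\top+\Sigma Q\Sigma-\mathcal BR_{22}^{-1}\mathcal B^\top-\mathcal C(I+\Sigma R_{11})^{-1}\Sigma\,\mathcal C^\top,
$$
with $\mathcal B=B+\Sigma S_2^\top$ and $\mathcal C=C+\Sigma S_1^\top$. This is the Riccati equation of [11, 12], written for the normalization (2.6) in place of $G=0$, $Q=0$.

**Theorem 4.7.** *Let (A1) hold, and let $R_{22}\ge\delta_0I$ for some $\delta_0>0$. Then $V^0(\xi)>-\infty$ for every square-integrable $\mathcal F_T$-measurable $\xi$ if and only if (1.3) holds.*

*Proof.* Sufficiency follows from (2.3). Suppose that $V^0$ is finite everywhere, so that $a\ge0$. For $u\in\mathcal U$, let $Y,Z,X,r$ correspond to zero data. By (2.4), $\|r\|^2\le Ka(u)$.

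Apply Itô's formula to the inner product of $X$ with the uncontrolled state having terminal value $\xi$. This gives
$$
J^0(\xi;u)=J^0(\xi;0)+2\mathbb E\langle\xi,X(T)\rangle+a(u).
$$
Replacing $u$ by its multiples, we get
$$
\big(\mathbb E\langle\xi,X(T)\rangle\big)^2\le\big(J^0(\xi;0)-V^0(\xi)\big)\,a(u).
$$
The set $\{X(T):a(u)\le1\}$ is thus weakly bounded in $L^2$, hence bounded. Therefore $\mathbb E|X(T)|^2\le Ka(u)$.

Now substitute
$$
u=R_{22}^{-1}(r+B^\top X-S_2Y-R_{21}Z)
$$
into the drifts of $Y$ and $X$. The pair $(Y,X)$ then solves a $2n$-dimensional linear BSDE with bounded coefficients, terminal value $(0,X(T))$, and a free term bounded by $K|r|$. Lemma 2.1 and the formula for $u$ give
$$
\|u\|^2\le K\big(\mathbb E|X(T)|^2+\|r\|^2\big)\le Ka(u).
$$
This is (1.3). ∎

### 4.3 Two examples

In both examples $n=m=1$, the state equation is $dY=u\,dt+Z\,dW$, and (2.6) holds.

**Example 4.8.** Let $T=\pi/4$ and
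$$
J(\xi;u)=-Y(0)^2+\mathbb E\int_0^T(u^2-Y^2-Z^2)\,dt.
$$
The triple $(\tan(T-t),0,0)$ solves (3.4) with $\hat G=0$, so the cost is convex.

The minimal solution is deterministic and at most $\tan(T-t)$. Hence $\mathcal K=\operatorname{diag}(1-\Sigma,1)$ has a bounded inverse on $[s,T]$ for each $s>0$. By Proposition 4.5, $N=0$. Thus $\dot\Sigma=-1-\Sigma^2$, and $\Sigma(t)=\tan(T-t)$.

Write $\xi=\mathbb E\xi+\int_0^T\zeta\,dW$. The equation in (3.5) is $d\varphi=-\Sigma\varphi\,dt+\beta\,dW$, so
$$
\varphi(t)=\frac{\mathbb E_t\xi}{\cos(T-t)},\qquad\beta(t)=\frac{\zeta(t)}{\cos(T-t)},\qquad
\langle\hat R^\dagger\hat\rho,\hat\rho\rangle=\frac{\Sigma\beta^2}{1-\Sigma}.
$$
Since $1-\Sigma(t)$ is comparable to $t$, Theorem 4.3 shows that $V(\xi)$ is finite exactly when
$$
\mathbb E\xi=0\quad\text{and}\quad\mathbb E\int_0^Tt^{-1}\zeta^2\,dt<\infty.
$$
In that case
$$
V(\xi)=-\mathbb E\int_0^T\Big(\varphi^2+\frac{\beta^2}{1-\Sigma}\Big)dt.
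$$
System (4.3) becomes
$$
Z=\frac{\beta}{1-\Sigma},\qquad u=X,\qquad dX=(\Sigma X-\varphi)\,dt-Z\,dW,
$$
with $X(0)$ arbitrary. A finite value is therefore attained exactly when $\mathbb E\int_0^Tt^{-2}\zeta^2dt<\infty$. The optimal controls then form a line.

This example also shows why terminal penalization fails. Take $\xi$ with $\mathbb E\xi=0$ and $V(\xi)=-\infty$. Then $J(\xi;u)=J(\xi;u-\mathbb Eu)+a(\mathbb Eu)$, so the cost is already unbounded below on trajectories with $Y(0)=0$. The forward problem with controls $(Z,u)$ and initial state zero thus has value $-\infty$, whatever penalty $\lambda\mathbb E|Y(T)|^2$ is added.

**Example 4.9.** Let $\chi$ be a bounded, continuous, adapted, nondecreasing process with $\chi(0)=0$, such as a truncated Brownian local time. Put $p(t)=2+t+\chi(t)$ and
$$
J(\xi;u)=-Y(0)^2+\mathbb E\int_0^T(-Y^2-Z^2-2pYu+2\rho_2u)\,dt.
$$
Here $R_{22}=0$, and the range condition in (3.4) forces $\Sigma=1/p$ on $[0,T)$. The Riccati equation has exactly one solution, with
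$$
\Lambda=0,\qquad dN=p^{-2}d\chi+p(T)^{-1}\delta_T,
$$
where $\delta_T$ is the unit mass at $T$. So $N$ may have a singular continuous part as well as an atom, as happens in the forward examples of [17].

The range condition in (3.5) is $p\varphi=\rho_2$. On $[0,T)$ the equation reads
$$
d(p\varphi)=(\varphi-\theta/p)\,d\chi+p\beta\,dW,
$$
and the terminal condition is met by $\theta(T)=p(T)(\varphi(T-)-\xi)$. By Theorem 4.3, $V(\xi)$ is finite exactly when $\rho_2$ agrees almost everywhere with a process
$$
\eta_0+\int_0^t\eta_1\,d\chi+\int_0^t\eta_2\,dW,\qquad
\mathbb E\int_0^T\eta_1^2\,d\chi+\mathbb E\int_0^T\eta_2^2\,dt<\infty,
$$
where $\eta_0\in\mathbb R$ and $\eta_1,\eta_2$ are predictable. By Theorem 4.4, a control is then optimal exactly when its state satisfies $Y(0)=\eta_0$, $Z=\eta_2/(p-1)$, and $Y=\eta_1$ almost everywhere for $d\chi\,d\mathbb P$.

## 5 Conclusion

For bounded random coefficients and square-integrable data in a one-dimensional Brownian filtration, Problem (BSLQ) reduces to three equations taken in succession. The Riccati equation decides convexity. The linear BSDE decides finiteness and gives the value. The forward system decides attainment and gives all optimal controls. Under uniform convexity the increasing process vanishes and the range conditions hold automatically. In general the last two equations carry constraints, and the examples show that these restrict the data for which the problem is finite or solvable.
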